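\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\intr}{\mathop{\mathbf{int}}}

\title{The Variance of Adaptive Importance Sampling\\ via One Tangent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu and Boyd proved that importance sampling from an exponential family, tuned by projected stochastic gradient descent, has asymptotically the least variance available in the family. We give a simpler proof, with the same hypotheses and constants. It rests on one pointwise inequality for the ratio of two sampling densities. Integrating the inequality gives the descent estimate, and integrating its cube bounds the second moment of the stochastic gradient. Neither the variance nor the fourth moment is ever differentiated.
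\end{abstract}

\section{Introduction}
Suppose we want to estimate
\[
I=\int \phi(x)f(x)\,dx,
\]
where $f$ is a probability density on $\R^k$ and $\phi$ is real valued. Importance sampling draws from a second density and reweights the samples. Here that density comes from an exponential family,
\[
f_\theta(x)=e^{\theta\cdot T(x)-A(\theta)}h(x),
\qquad
A(\theta)=\log\int e^{\theta\cdot T(x)}h(x)\,dx,
\]
with $T:\R^k\to\R^p$ and $h:\R^k\to\R_+$, defined for those $\theta\in\R^p$ at which $A$ is finite. As importance sampling requires, $h>0$ wherever $\phi f\neq0$. Throughout, $x$ ranges over $\{h>0\}$, which has positive measure. We write $\E_\theta$ for expectation under $f_\theta$ and $\|\cdot\|$ for the Euclidean norm.

The \emph{weighted sample} $w_\theta=\phi f/f_\theta$ has mean $I$ under $f_\theta$. Its variance and fourth moment are
\[
V(\theta)=\int\frac{\phi^2f^2}{f_\theta}\,dx-I^2,
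\qquad
K(\theta)=\int\frac{\phi^4f^4}{f_\theta^3}\,dx,
\]
and both are taken to be $\infty$ when $A(\theta)=\infty$. If the parameter is restricted to a set $\Theta$, the benchmark is $V^\star=\inf_{\theta\in\Theta}V(\theta)$. Ryu and Boyd \cite{RB} introduced a method, \textsc{Convex AdaMC}, that adjusts $\theta$ as it samples. Their main theorem says that its estimate after $n$ samples has variance
\[
\frac{V^\star}{n}+\mathcal{O}\left(\frac{1}{n^{3/2}}\right),
\]
with an explicit constant, provided $\Theta$ is convex and compact and $K$ is finite near $\Theta$.

Their proof has a standard part, the analysis of a projected gradient step, and a part specific to the problem, which verifies that the standard analysis applies. For the second part they show that $V$ is convex, and they invoke a regularity theorem for exponential families to differentiate $V$ once and $K$ twice under the integral. They then extract the continuity of several mixed moments from the derivatives of $K$.

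We replace all of the second part by the pointwise inequality \eqref{e-tangent}, used twice. The main observation is that the second moment of the stochastic gradient is bounded, uniformly on $\Theta$, in terms of the \emph{values} of $K$ at finitely many points. These values are finite by hypothesis, so no regularity of $K$ is needed.

\section{A tangent inequality}
For $\theta\in\intr\{A<\infty\}$, let
\[
s_\theta(x)=\nabla A(\theta)-T(x).
\]
(The method cannot be stated without $\nabla A$. For completeness, the appendix checks that it exists.)

\begin{lm}\label{l-tangent}
If $\theta\in\intr\{A<\infty\}$ and $A(u)<\infty$, then for every $x$,
\begin{equation}\label{e-tangent}
1+(u-\theta)\cdot s_\theta(x)\le\frac{f_\theta(x)}{f_u(x)}.
\end{equation}
\end{lm}
\begin{proof}
H\"older's inequality gives $e^{A((1-t)\theta+tu)}\le e^{(1-t)A(\theta)}e^{tA(u)}$ for $0<t<1$. Taking logarithms and letting $t\downarrow0$ in the difference quotient, we get $(u-\theta)\cdot\nabla A(\theta)\le A(u)-A(\theta)$. Since $1+y\le e^y$,
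\[
1+(u-\theta)\cdot s_\theta(x)\le e^{A(u)-A(\theta)-(u-\theta)\cdot T(x)}=\frac{f_\theta(x)}{f_u(x)}.\qedhere
\]
\end{proof}

Geometrically, \eqref{e-tangent} says that $u\mapsto1/f_u(x)$ lies above its tangent plane at $\theta$. We use no other property of exponential families.

\section{The method}
Fix $C>0$ and $\theta_1\in\Theta$, and let $\Pi$ be the Euclidean projection onto $\Theta$. At step $i$, \textsc{Convex AdaMC} draws $X_i$ from $f_{\theta_i}$, conditionally on the past, and sets
\[
g_i=w_{\theta_i}^2(X_i)\,s_{\theta_i}(X_i),
\qquad
\theta_{i+1}=\Pi\left(\theta_i-\frac{C}{\sqrt i}\,g_i\right).
\]
After $n$ steps it reports
\[
\hat I_n=\frac1n\sum_{i=1}^n w_{\theta_i}(X_i).
\]

\section{Analysis}
The following is Theorem~2 of \cite{RB}. Note that finiteness of $G$ is one of its conclusions.

\begin{thm}[Ryu and Boyd]\label{t-main}
Let $\Theta$ be a nonempty compact convex subset of $\intr\{K<\infty\}$, let $D$ be its diameter, and let
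\[
G^2=\sup_{\theta\in\Theta}\E_\theta\|w_\theta^2s_\theta\|^2.
\]
Then $G$ is finite, and for every $n\ge1$ we have $\E\hat I_n=I$ and
\[
\frac{V^\star}{n}\le\var(\hat I_n)\le\frac{V^\star}{n}+\left(\frac{D^2}{2C}+CG^2\right)\frac1{n^{3/2}}.
\]
\end{thm}

\begin{proof}
\emph{Finiteness of $G$.}
Choose $\delta>0$ so that $K$ is finite on the compact set $N$ of points at distance at most $2\delta$ from $\Theta$. Choose a finite set $U\subseteq N$ that comes within $\delta$ of every point of $N$.

Given $\theta\in\Theta$ and $x$, write $s_\theta(x)=\|s_\theta(x)\|z$ with $z$ a unit vector. Some $u\in U$ lies within $\delta$ of $\theta+2\delta z$, and this $u$ satisfies $(u-\theta)\cdot z\ge\delta$. Cubing \eqref{e-tangent} for this $u$, and adding the remaining terms on the right, we get
\[
1+3\delta^2\|s_\theta(x)\|^2
\le\bigl(1+\delta\|s_\theta(x)\|\bigr)^3
\le\sum_{u\in U}\frac{f_\theta^3(x)}{f_u^3(x)}.
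\]
Multiply by $w_\theta^4f_\theta=\phi^4f^4/f_\theta^3$ and integrate:
\begin{equation}\label{e-moment}
K(\theta)+3\delta^2\,\E_\theta\|w_\theta^2s_\theta\|^2\le B,
\qquad\text{where } B=\sum_{u\in U}K(u)<\infty.
\end{equation}
As $B$ does not depend on $\theta$, this proves $G<\infty$.

\smallskip
\emph{The mean and the lower bound.}
Given the past, the error $Z_i=w_{\theta_i}(X_i)-I$ has mean $0$ and variance $V(\theta_i)\le\sqrt{K(\theta_i)}\le\sqrt B$. The errors are therefore centered and uncorrelated, so $\E\hat I_n=I$ and
\begin{equation}\label{e-var}
n^2\,\var(\hat I_n)=\sum_{i=1}^n\E V(\theta_i)\ge nV^\star.
\end{equation}

\smallskip
\emph{The upper bound.}
Fix any $u\in\Theta$. Multiply \eqref{e-tangent} by $w_\theta^2f_\theta=\phi^2f^2/f_\theta$ and integrate, every term being integrable by \eqref{e-moment}:
\begin{equation}\label{e-descent}
V(\theta)-V(u)\le(\theta-u)\cdot\E_\theta[w_\theta^2s_\theta]
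\qquad\text{for all }\theta\in\Theta.
\end{equation}
Projecting onto the convex set $\Theta$ does not increase the distance to $u$, so
\[
\|\theta_{i+1}-u\|^2\le\|\theta_i-u\|^2-\frac{2C}{\sqrt i}(\theta_i-u)\cdot g_i+\frac{C^2}{i}\|g_i\|^2.
\]
Put $b_i=D^2-\E\|\theta_i-u\|^2\in[0,D^2]$ and $P_i=\sqrt i\,\bigl(b_{i+1}/(2C)+CG^2\bigr)$. Taking expectations, and applying \eqref{e-descent} and the definition of $G$ conditionally on the past, we obtain
\[
\E V(\theta_i)-V(u)
\le\frac{\sqrt i\,(b_{i+1}-b_i)}{2C}+\frac{CG^2}{2\sqrt i}
\le P_i-P_{i-1}.
\]
The last step uses $\sqrt i\,b_i\ge\sqrt{i-1}\,b_i$ and $1/(2\sqrt i)\le\sqrt i-\sqrt{i-1}$. Since $P_0=0$, summing over $i$ and using \eqref{e-var} gives
\[
n^2\,\var(\hat I_n)-nV(u)\le P_n\le\sqrt n\left(\frac{D^2}{2C}+CG^2\right).
\]
This holds for every $u\in\Theta$, so it holds with $V^\star$ in place of $V(u)$.
\end{proof}

The bound \eqref{e-moment} also supplies the uniform fourth moment needed for the central limit theorem \cite[Theorem~3]{RB}. The deduction, which follows theirs, is in the appendix.

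\begin{thm}[Ryu and Boyd]\label{t-clt}
In the setting of Theorem~\ref{t-main}, $\sqrt n\,(\hat I_n-I)$ converges in distribution to $\mathcal N(0,V^\star)$.
\end{thm}

\section{Examples}
\paragraph{A parameter on the boundary.}
The proof evaluates $K$ slightly outside $\Theta$, and this margin cannot be dropped. On $x>0$, take $f_\theta(x)=\theta e^{-\theta x}$ and $\phi(x)f(x)=e^{-3x/4}(1+x)^{-1/2}$. For $\theta>0$,
\[
K(\theta)=\frac1{\theta^3}\int_0^\infty\frac{e^{-3(1-\theta)x}}{(1+x)^2}\,dx,
\]
which is finite exactly when $\theta\le1$. So $K$ is bounded on $\Theta=[1/2,1]$. Nevertheless $G=\infty$, because $s_1(x)=x-1$ and
\[
\E_1\|w_1^2s_1\|^2=\int_0^\infty\frac{(x-1)^2}{(1+x)^2}\,dx=\infty.
\]

\paragraph{Cauchy sampling densities.}
The proof uses the family only through \eqref{e-tangent}, so it covers some families that are not exponential. On $\R$, take
\[
f_\theta(x)=\frac{1}{\pi(1+(x-\theta)^2)},
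\qquad
s_\theta(x)=\frac{2(\theta-x)}{1+(x-\theta)^2}.
\]
Here \eqref{e-tangent} follows from the identity
\[
\frac{f_\theta(x)}{f_u(x)}=1+(u-\theta)s_\theta(x)+\frac{(u-\theta)^2}{1+(x-\theta)^2}.
\]
If $\int\phi^4f^4(1+x^2)^3\,dx<\infty$, then $K$ is finite everywhere, and both theorems hold on every compact interval $\Theta$.

\section{Remarks, earlier work, and extensions}
The method and both theorems are due to Ryu and Boyd; the contribution here is the proof. It dispenses with four ingredients of \cite{RB}:
\begin{itemize}
\item the smoothness of $V$ and $K$, and the right to differentiate them under the integral (their Lemmas~1 and~2, imported from \cite[Theorem~2.7.1]{LR});
\item the computation of the first and second derivatives of $K$, and the three successive continuity arguments that lead from there to $G<\infty$;
\item the identification of the mean of the stochastic gradient with $\nabla V$, which they combine with their convexity theorem to reach \eqref{e-descent};
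\item the existence of a minimizer of $V$.
\end{itemize}
Two standard steps are shared with their proof. One is the martingale identity \eqref{e-var}; martingale structure of this kind already underlies Arouna's adaptive Monte Carlo method \cite{Arouna}. The other is the squared-distance estimate for a projected step, as in \cite{Zinkevich,NJLS}, which we have only rearranged so that the sum telescopes exactly.

The ideas behind \eqref{e-tangent} and \eqref{e-moment} also have precedents. Convexity of $u\mapsto1/f_u(x)$ is how convexity of $V$ is proved in \cite{RB}, and earlier by Lemaire and Pag\`es \cite[Proposition~1]{LP} for densities that are log-concave in the parameter. Bounding the slope of a convex function by its nearby values is classical \cite[\S10, \S24]{Rockafellar}. So is dominating a polynomial times an exponential by finitely many exponentials, which is the usual first step toward smoothness of Laplace transforms \cite[Chapter~2]{Brown}. The saving comes from applying this kind of domination directly to the normalized ratio $f_\theta/f_u$. It then controls $\nabla A(\theta)-T$ as a whole, uniformly in $\theta$, and the passage through smoothness becomes unnecessary.

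Later work has extended the method. Akyildiz and M\'iguez \cite{AM} obtain rates for batched and self-normalized versions, taking the convexity statement and the gradient formula from \cite{RB}. Ryu's thesis \cite{Ryu} treats self-normalized sampling and what-if simulation, and Kawai \cite{Kawai} studies other parametrizations with convex variance. We know of no earlier proof of Theorem~\ref{t-main} along the present lines, though we have not compared it with the full texts of these last two works.

Finally, the Cauchy example is an instance of a general extension. Let $f_u$ be densities indexed by an open convex set $\Omega$, all positive on the same set of points $x$, which contains $\{\phi f\ne0\}$. Suppose $u\mapsto1/f_u(x)$ is convex and differentiable for each such $x$. Put $s_\theta=-\nabla_\theta\log f_\theta$, and let $K=\infty$ outside $\Omega$. Since $\nabla_\theta(1/f_\theta)=s_\theta/f_\theta$, inequality \eqref{e-tangent} holds for all $\theta,u\in\Omega$, and both theorems follow with the same proofs. This includes the adaptation of positive mixture weights, for which convexity of the variance was shown by He and Owen \cite{HO}.

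\section{Appendix}
\begin{proof}[Existence of $\nabla A$]
This is the textbook argument. Suppose $A$ is finite on the cube $\theta+[-\varepsilon,\varepsilon]^p$. Since $\E_\theta e^{v\cdot T}=e^{A(\theta+v)-A(\theta)}$, the variable
\[
R=e^{\varepsilon\|T\|_1}\le\sum_{v\in\{-\varepsilon,\varepsilon\}^p}e^{v\cdot T}
\]
has finite mean under $f_\theta$, and hence so does $\|T\|_1$. For $\|v\|_\infty\le\varepsilon$, the exponential series gives $|e^{v\cdot T}-1-v\cdot T|\le(\|v\|_\infty/\varepsilon)^2R$. Therefore
\[
e^{A(\theta+v)-A(\theta)}=1+v\cdot\E_\theta T+\mathcal O(\|v\|^2),
\]
so $A$ is differentiable at $\theta$, with gradient $\E_\theta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-clt}]
If $V^\star=0$, Theorem~\ref{t-main} gives convergence to $0$ in $L^2$. Otherwise we use the following case of the martingale central limit theorem \cite[Theorem~35.12]{Billingsley}. Let $Z_i$ be square-integrable martingale differences with conditional variances $v_i$. Suppose $\frac1n\sum_{i\le n}v_i$ tends in probability to a constant $\sigma^2>0$, and
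\[
L_n=\frac1n\sum_{i=1}^n\E\left[Z_i^2\,1_{\{|Z_i|\ge\varepsilon\sqrt n\}}\right]\to0
\qquad\text{for every }\varepsilon>0.
\]
Then $n^{-1/2}\sum_{i\le n}Z_i$ converges in distribution to $\mathcal N(0,\sigma^2)$.

In our case $v_i=V(\theta_i)\ge V^\star$, so \eqref{e-var} and Theorem~\ref{t-main} give
\[
\E\left|\frac1n\sum_{i=1}^nv_i-V^\star\right|=n\,\var(\hat I_n)-V^\star\to0.
\]
By Jensen's inequality and \eqref{e-moment}, $I^4\le K(\theta)\le B$ on $\Theta$. Hence $\E Z_i^4\le8(B+I^4)\le16B$, and $L_n\le16B/(\varepsilon^2n)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM}
\"O.~D. Akyildiz and J.~M\'iguez.
Convergence rates for optimised adaptive importance samplers.
\emph{Statistics and Computing}, 31, 2021. arXiv:1903.12044.

\bibitem{Arouna}
B.~Arouna.
Adaptative Monte Carlo method, a variance reduction technique.
\emph{Monte Carlo Methods and Applications}, 10(1):1--24, 2004.

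\bibitem{Billingsley}
P.~Billingsley.
\emph{Probability and Measure}.
Wiley, third edition, 1995.

\bibitem{Brown}
L.~D. Brown.
\emph{Fundamentals of Statistical Exponential Families}.
Institute of Mathematical Statistics, 1986.

\bibitem{HO}
H.~Y. He and A.~B. Owen.
Optimal mixture weights in multiple importance sampling.
arXiv:1411.3954, 2014.

\bibitem{Kawai}
R.~Kawai.
Optimizing adaptive importance sampling by stochastic approximation.
\emph{SIAM Journal on Scientific Computing}, 40(4), 2018.

\bibitem{LR}
E.~L. Lehmann and J.~P. Romano.
\emph{Testing Statistical Hypotheses}.
Springer, third edition, 2005.

\bibitem{LP}
V.~Lemaire and G.~Pag\`es.
Unconstrained recursive importance sampling.
\emph{The Annals of Applied Probability}, 20(3), 2010. arXiv:0807.0762.

\bibitem{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
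\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Ryu}
E.~K. Ryu.
\emph{Convex Optimization for Monte Carlo: Stochastic Optimization for Importance Sampling}.
PhD thesis, Stanford University, 2016.

\bibitem{RB}
E.~K. Ryu and S.~P. Boyd.
Adaptive importance sampling via stochastic convex programming.
arXiv:1412.4845, 2014.

\bibitem{Zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{Proceedings of the 20th International Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
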